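# Sharp Thresholds for the Differentiability of Regularized Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $k$ be a kernel on a separable Banach space, uniformly convex and uniformly smooth on bounded sets and subject to a growth condition. We study the functions $g_t(w)=\inf_x\,(g(x)+tk(x-w))$, $t>1$, where $g+k$ is proper, lower semicontinuous, convex and bounded below. They are governed by two numbers $1\le\sigma\le\kappa\le\infty$ attached to $k$. They are all of class $C^1$ if $t>\kappa$, but not if $t<\kappa$; this corrects a theorem of Penot. They are strictly differentiable outside countably many Lipschitz hypersurfaces if $t>\sigma$, while for $t<\sigma$ Fréchet differentiability can fail on a set which is not Haar null. On $L_p$, $2<p<\infty$, we construct a function $g$ with Lipschitz derivative such that $g+\|\cdot\|^p$ is convex and each of its Moreau envelopes, of any order $s>1$, is Fréchet differentiable only on a Haar null set.

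## 1 Introduction

Regularization by infimal convolution replaces a function $g$ on a Banach space $X$ by the optimal value function
$$g_t(w):=\inf_{x\in X}f(w,x),\qquad f(w,x):=g(x)+tk(x-w). \tag{1.1}$$
If $X$ is a Hilbert space, $k=\|\cdot\|^2$ and $g+k$ is proper, lower semicontinuous and convex, then $g_t$ is of class $C^1$ for $t>1$. We ask what remains of this fact for other kernels.

Two results of Penot [10] bear on the question. His Theorem 5.5, in the line of Ekeland and Lebourg [5], gives generic strict differentiability for a class of value functions which includes the present ones. His Theorem 6.1 asserts, for smooth uniformly convex kernels with a growth condition, that $g_t$ is of class $C^1$ whenever $g+ak$ is convex and bounded below and $t>a$. The proof of the latter uses the convexity of the sum of $g$ and a *translate* of $ak$. For $a>0$ this does not follow from the hypothesis, and the assertion fails (Example 2.4). Our purpose is to find out how much more than generic differentiability the hypothesis does give. We normalize $a=1$, take $X$ separable, and use the kernels of Definition 2.1.

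The answer depends on the functions $tk(\cdot-w)-k$, $w\in X$. Let $\kappa$ be the least $t\ge1$ for which they are all convex, and $\sigma$ the least $t\ge 1$ for which they are all weakly sequentially lower semicontinuous. For $t>1$ we obtain three regimes.

- If $t>\kappa$, every $g_t$ is of class $C^1$.
- If $\sigma<t<\kappa$, singular points can occur, but they lie on countably many Lipschitz hypersurfaces.
- If $t<\sigma$, attainment in (1.1) and Fréchet differentiability can both fail on a closed set containing a translate of every sufficiently small compact set. Such a set is not Haar null.

We make no claim about differentiability at the two critical values themselves. One has $\kappa=1$ exactly when $k$ is quadratic, and $\sigma=1$ exactly when $Dk$ is weakly sequentially continuous. For $k=\|\cdot\|^p$ with $1<p<\infty$, $p\ne2$, the differentiability asserted in [10] therefore holds almost everywhere in $\ell_p$, whereas in $L_p$ no value of $t$ ensures even that.

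For $p>2$ we go further. There is a single function $g$ on $L_p$, with Lipschitz derivative and with $g+\|\cdot\|^p$ convex, such that $g_t$ is Fréchet differentiable almost *nowhere*, in the sense of Haar null sets, for every $t>0$ and every kernel $\|\cdot\|^s$, $s>1$. This includes the usual Moreau envelopes. Thus regularization, however slight, can destroy the differentiability of a smooth function almost everywhere.

The closest earlier examples are the almost nowhere Fréchet differentiable norms of Matoušek and Matoušková [8] and Matoušková [9], and Duda's result [4] that nearest points in $\ell_2$ need not exist almost everywhere. From [8] we take the idea of displacing a dense sequence along an orthonormal one, so as to obtain balls which nearly cover the space and have small finite dimensional sections. The papers [8], [9] obtain Aronszajn null sets, a stronger conclusion than Haar nullity. The new difficulty here is that the bad function must be the regularization of a function with $g+k$ convex, which is impossible for $t>1$ with the quadratic kernel of a Hilbert space. On the positive side, our covering by hypersurfaces adapts an argument of Zajíček [11]. Smoothness of envelopes under hypotheses of a different type is studied in [6], [7], and [6] contains one-dimensional examples of nonuniqueness in (1.1) for smooth $g$ and kernels of higher order.

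Section 2 relates differentiability to minimizing sequences. Sections 3 and 4 establish the three regimes, and Section 5 computes the thresholds. The example in $L_p$ occupies Section 6.

Throughout, $X\neq\{0\}$ is a separable real Banach space and $B(x,r)$ is a closed ball. Differentiability, strict or not, is meant in the sense of Fréchet unless stated otherwise. A *Lipschitz hypersurface* is a set $\{y+\psi(y)e:y\in H\}$, where $X=H\oplus\mathbb Re$, $H$ is a closed hyperplane and $\psi$ is Lipschitzian. A set is *Haar null* if it lies in a Borel set all of whose translates are null for some fixed Borel probability measure. Countable unions of Lipschitz hypersurfaces are Haar null; see [2, Chapter 6].

## 2 Preliminaries

We use conditions (r1)–(r4) of [10], with the uniform alternative in (r3).

**Definition 2.1** A *kernel* is a function $k:X\to\mathbb R_+$ such that:

(k1) $k(0)=0$ and $k(x)\to\infty$ as $\|x\|\to\infty$;

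(k2) for $c\in(0,1)$ and $R>0$, the quantity $k(x-w)-ck(x)$ is bounded below for $x\in X$, $\|w\|\le R$;

(k3) $k$ is differentiable and $Dk$ is uniformly continuous on bounded sets;

(k4) $k$ is uniformly convex on bounded sets.

The standard examples are $\|\cdot\|^s$, $s>1$, for a uniformly convex and uniformly smooth norm [12]. By (k3), a kernel is Lipschitzian on bounded sets. By (k4), for each ball there is a nondecreasing function $\gamma:\mathbb R_+\to\mathbb R_+$, positive on $(0,\infty)$, such that
$$\Delta(x,y):=k(x+y)-k(x)-\langle Dk(x),y\rangle\ge\gamma(\|y\|) \tag{2.1}$$
when $x$ and $x+y$ lie in the ball. In each proof, $\gamma$ refers to a ball containing all the points involved. Adding two such inequalities gives
$$\langle Dk(x)-Dk(x'),x-x'\rangle\ge2\gamma(\|x-x'\|). \tag{2.2}$$

A space carrying a kernel is reflexive. Indeed, let $(C_n)$ be a decreasing sequence of nonempty bounded closed convex sets. Points $x_n\in C_n$ with $k(x_n)\le\inf_{C_n}k+1/n$ form a Cauchy sequence by (k4). Hence $\bigcap_n C_n\ne\varnothing$, and Šmulian's criterion applies.

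Let $\mathcal G$ be the class of proper lower semicontinuous functions $g:X\to\mathbb R\cup\{+\infty\}$ such that $g+k$ is convex and bounded below. Put
$$\varphi_{t,w}(x):=tk(x-w)-k(x),$$
so that $f(w,\cdot)=(g+k)+\varphi_{t,w}$.

**Definition 2.2** With the convention $\inf\varnothing=\infty$, the *thresholds* of $k$ are
$$\kappa:=\inf\{t\ge1:\ \varphi_{t,w}\text{ is convex for all }w\},$$
$$\sigma:=\inf\{t\ge1:\ \varphi_{t,w}\text{ is weakly sequentially lower semicontinuous for all }w\}.$$

Both properties persist when $t$ increases, and both pass to limits which are uniform on bounded sets. Hence a finite infimum is attained. Clearly $1\le\sigma\le\kappa$.

Suppose now that $g$ is proper and lower semicontinuous, and that $g+ak$ is bounded below for some $a\in[0,t)$. For $\alpha\ge0$ set
$$S(w,\alpha):=\{x:f(w,x)\le g_t(w)+\alpha\}.$$
Let $V$ be a ball. Taking $c\in(a/t,1)$ in (k2), we find a constant $C$ with $f(w,x)\ge(ct-a)k(x)-C$ for $w\in V$. Thus $g_t$ is bounded on $V$, and the sets $S(w,1)$, $w\in V$, lie in one bounded set $M$.

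Consequently $g_t$ and the functions $tk(x-\cdot)$, $x\in M$, have a common Lipschitz constant $L$ on $V$. By (k3) there is a nondecreasing function $\omega$, tending to $0$ at $0$, such that
$$g_t(v)-g_t(w)\le\alpha-t\langle Dk(x-w),v-w\rangle+\omega(\|v-w\|)\|v-w\| \tag{2.3}$$
for $v,w\in V$, $\alpha\in[0,1]$ and $x\in S(w,\alpha)$.

The next lemma uses the method of [5] and [10, Proposition 4.2, Lemma 5.1]. We include its proof for completeness.

**Lemma 2.3** *Under the preceding assumptions, the following hold for each $w\in X$.*

(a) *If every minimizing sequence of $f(w,\cdot)$ converges, then $g_t$ is strictly differentiable at $w$.*

(b) *If $g_t$ is differentiable at $w$, then $f(w,\cdot)$ has a minimizer.*

(c) *If $g_t$ is Gâteaux differentiable at $w$, then $f(w,\cdot)$ has at most one minimizer.*

**Proof** Take $V=B(w,1)$.

(a) The sets $S(w,\alpha)$ shrink to a point $\bar x$ as $\alpha\to0$. Put $u^*=-tDk(\bar x-w)$ and let $\varepsilon>0$. Since
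$$S(v,\alpha)\subset S(w,\alpha+2L\|v-w\|),$$
we have $\|tDk(x-v)+u^*\|\le\varepsilon$ for $x\in S(v,\alpha)$ when $\alpha$ and $\|v-w\|$ are small. Apply (2.3) at $v$ and let $\alpha\to0$. For $v,v'$ near $w$ we get
$$g_t(v')-g_t(v)\le\langle u^*,v'-v\rangle+2\varepsilon\|v'-v\|.$$
Exchanging $v$ and $v'$ proves the assertion.

(b) Let $u^*=Dg_t(w)$. Using (2.3) for all $v$ with $\|v-w\|=\eta$, we obtain
$$\|u^*+tDk(x-w)\|\le\alpha/\eta+o(1)\qquad(x\in S(w,\alpha)),$$
where $o(1)$ tends to $0$ with $\eta$, independently of $x$ and $\alpha$. Hence $Dk(x_n-w)$ converges for every minimizing sequence $(x_n)$. By (2.2), $(x_n)$ converges, and its limit is a minimizer.

(c) By (2.3), the Gâteaux derivative equals $-tDk(x-w)$ for every minimizer $x$. By (2.2), $Dk$ is injective. ∎

**Example 2.4** Let $X=\mathbb R$, $k(x)=x^4$ and $g(x)=4|x|-x^4$. The hypotheses of [10, Theorem 6.1] hold with $a=1$, yet no $g_t$, $t>1$, is everywhere differentiable.

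Otherwise the minimizer $x(w)$ would be unique, hence continuous in $w$, with $x(0)=0$. If $|x(w)|<1$, optimality gives $t|x(w)-w|^3\le1$, which is impossible for large $w$. So $|x(w)|=1$ for some $w$. As $g'(\pm1)=0$, optimality forces $x(w)=w$. The second derivative of $f(w,\cdot)$ at this minimizer is then $-12$, a contradiction.

## 3 Differentiability Properties

We begin with what holds above each threshold.

**Theorem 3.1** *Let $k$ be a kernel and $g\in\mathcal G$.*

(a) *If $t>\sigma$, then $g_t$ is strictly differentiable outside a countable union of Lipschitz hypersurfaces.*

(b) *If $t>\kappa$, then $g_t$ is of class $C^1$.*

**Proof** Let $t>\sigma$ and write
$$f(w,\cdot)=(g+k+\varphi_{\sigma,w})+(t-\sigma)k(\cdot-w).$$
Both summands are weakly sequentially lower semicontinuous. Every minimizing sequence has a subsequence $(x_n)$ converging weakly to some $x$. Then $x$ is a minimizer and $k(x_n-w)\to k(x-w)$. Hence $\Delta(x-w,x_n-x)\to0$, and $x_n\to x$ in norm. By Lemma 2.3(a), $g_t$ is strictly differentiable wherever the minimizer is unique.

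If $t>\kappa$, then $f(w,\cdot)$ is strictly convex on its domain. Thus $g_t$ is strictly differentiable everywhere, which proves (b).

For (a), put $P(w)=\{-tDk(x-w):x\in S(w,0)\}$. Fix a ball $V$, a unit vector $e$, a closed hyperplane $H$ complementary to $e$, and rationals $\alpha<\beta$. Let $N$ be the set of $w\in V$ for which there are $q_w,q'_w\in P(w)$ with
$$\langle q_w,e\rangle\le\alpha<\beta\le\langle q'_w,e\rangle.$$
Since $X$ is separable and $Dk$ is injective, countably many such sets cover the points of nonuniqueness.

Let $v,w\in N$, labelled so that $v-w=y+\lambda e$ with $y\in H$ and $\lambda\ge0$. Adding (2.3) at $w$ and at $v$, for exact minimizers, gives
$$(\beta-\alpha)\lambda-2L\|y\|\le\langle q'_v-q_w,v-w\rangle\le2\omega(\|v-w\|)(\|y\|+\lambda).$$
Split $N$ into countably many pieces of diameter at most $d$, where $4\omega(d)\le\beta-\alpha$. On each piece we obtain $\lambda\le C\|y\|$ for a constant $C$. Each piece is therefore the graph of a Lipschitz function on a subset of $H$, and this function has a Lipschitz extension to $H$. ∎

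The threshold in (b) cannot be lowered.

**Proposition 3.2** *If $1<t<\kappa$, there is $g\in\mathcal G$ such that $g_t$ fails to be Gâteaux differentiable at some point.*

**Proof** Some $\varphi_{t,w}$ is not convex on some compact segment $I$. Its convex envelope on $I$ lies strictly below it on a maximal open subsegment, and is affine there. Hence there is a continuous affine function $\ell$ on $X$ with $\ell\le\varphi_{t,w}$ on $I$ and with equality at two distinct points. Set $g=-\ell-k$ on $I$ and $g=+\infty$ elsewhere. Then $g\in\mathcal G$ and $f(w,\cdot)$ has two minimizers. Apply Lemma 2.3(c). ∎

## 4 Large Exceptional Sets

In this section $1<t<\sigma$ is fixed and we write $\varphi_w$ for $\varphi_{t,w}$.

We would like to prescribe $g$ freely on a separated sequence. The convexity of $g+k$ forces all convex combinations of that sequence into the domain of $g$, and they could spoil the construction. The first lemma finds a sequence near which they never improve the value of (1.1).

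Let $\Lambda$ be the set of finitely supported sequences $\lambda=(\lambda_n)$ of nonnegative numbers with sum $1$, and let $e_n$ be its vertices. For a sequence $(x_n)$ in $X$, write $x_\lambda=\sum_n\lambda_nx_n$.

**Lemma 4.1** *There are $w_0\in X$, numbers $\eta,c>0$ and a bounded sequence $(y_n)$, with $\|y_n-y_m\|\ge3\eta$ for $n\ne m$, having the following property. Suppose that*
$$\|w-w_0\|\le\eta,\qquad \|x_n-y_n\|\le\eta,\qquad |c_n|\le\eta\quad\text{for all }n,$$
*and put $\Phi(\lambda)=\sum_n\lambda_nc_n+\varphi_w(x_\lambda)$. Then*
$$\Phi(\lambda)\ge\Phi(e_j)+c(1-\lambda_j)\qquad\text{whenever }\lambda\in\Lambda,\ \lambda_j=\max_n\lambda_n. \tag{4.1}$$

**Proof** Choose $w_0,x_0$ such that $\varphi:=\varphi_{w_0}$ is not weakly sequentially lower semicontinuous at $x_0$. For a small $\varepsilon>0$, the function $\psi=\varphi+\varepsilon k$ still satisfies
$$m:=\inf\{\liminf_n\psi(y_n):y_n\rightharpoonup x_0\}<\psi(x_0).$$
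By (k2), $\psi$ is bounded below and the set $\{\psi\le\psi(x_0)\}$ is bounded. This set is weakly metrizable, since $X^*$ is separable. A diagonal choice therefore gives $y_n\rightharpoonup x_0$ with $\psi(y_n)\to m$.

No subsequence converges in norm, because $\psi$ is continuous. Passing to a subsequence, we may assume that $\|y_n-y_i\|\ge2\delta>0$ for $n\ne i$ and that $k(y_n)$ has a limit $l$.

Consider $\lambda\in\Lambda$ supported in $\{n\ge n_0\}$. Any sequence of points $y_\lambda$ with $n_0\to\infty$ converges weakly to $x_0$. Hence $\psi(y_\lambda)\ge m-o(1)$, uniformly in $\lambda$, as $n_0\to\infty$. Moreover, at most one $y_n$ is at distance less than $\delta$ from $y_\lambda$, so that
$$\sum_n\lambda_nk(y_n)-k(y_\lambda)=\sum_n\lambda_n\Delta(y_\lambda,y_n-y_\lambda)\ge\gamma(\delta)(1-\max_n\lambda_n).$$
Set $c=\varepsilon\gamma(\delta)/4$. Since $\varphi(y_n)\to m-\varepsilon l$, it follows that
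$$\varphi(y_\lambda)\ge\varphi(y_j)+4c(1-\lambda_j)-o(1)\qquad\text{if }\lambda_j=\max_n\lambda_n. \tag{4.2}$$

It remains to remove the error term. Fix a ball containing all the balls $B(y_n,1)$. By (k3) there is $\theta\in(0,1/2)$ such that, for $x,x'$ in this ball and $\|w-w_0\|\le1$, the derivative of $\tau\mapsto\varphi_w(x+\tau(x'-x))$ oscillates by at most $c$ on $[0,\theta]$.

Discard finitely many $y_n$ and take $\eta\le\min(1,2\delta/3)$ sufficiently small. As $k$ is Lipschitzian on bounded sets, (4.2) gives, for all admissible $w,x_n,c_n$,
$$\Phi(\lambda)\ge\Phi(e_j)+4c(1-\lambda_j)-2c\theta\qquad\text{if }\lambda_j=\max_n\lambda_n. \tag{4.3}$$
This implies (4.1) when $1-\lambda_j\ge\theta$. The case $\lambda_j=1$ is trivial.

If $0<1-\lambda_j<\theta$, write $\lambda=\lambda_je_j+(1-\lambda_j)\mu$ with $\mu\in\Lambda$ and $\mu_j=0$. Put $u(\tau)=\Phi((1-\tau)e_j+\tau\mu)$. By (4.3), $u(\theta)-u(0)\ge2c\theta$. So $u'\ge2c$ at some point of $[0,\theta]$, and $u'\ge c$ on the whole interval. Integration from $0$ to $1-\lambda_j$ gives (4.1). ∎

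The conclusion of the lemma is inherited by subsequences of $(y_n)$. We also need a quantitative form of the fact that a ball of infinite dimension is not a countable union of compact sets.

**Lemma 4.2** *Let $Z$ be an infinite dimensional closed subspace of $X$, let $K_n\subset X$ be compact, and let $0<s_n\le R/8$ with $s_n\to0$. There is $z\in Z$ with $\|z\|\le R$ and $\operatorname{dist}(z,K_n)\ge s_n$ for all $n$.*

**Proof** Put $R_i=8^{-i}R$. For $i\ge1$, let $C_i$ be the union of the finitely many $K_n$ with $R_{i+1}<s_n\le R_i$.

Start with $z_0=0$. By Riesz's lemma, $Z\cap B(z_{i-1},6R_i)$ contains an infinite sequence with mutual distances at least $5R_i$. Since $C_i$ is compact, one of its terms, which we call $z_i$, satisfies $\operatorname{dist}(z_i,C_i)\ge2R_i$. The limit $z$ of $(z_i)$ satisfies $\|z-z_i\|\le6R_i/7$ for all $i\geq 0$, and so has the required properties. ∎

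**Theorem 4.3** *Let $k$ be a kernel and $1<t<\sigma$. There are $g\in\mathcal G$, a closed set $F\subset X$ and $r_0>0$ such that:*

(a) *for $w\in F$, the infimum in (1.1) is not attained and $g_t$ is not differentiable at $w$;*

(b) *$F$ contains a translate of every compact subset of $B(0,r_0)$. In particular, $F$ is not Haar null.*

**Proof** Take $w_0,\eta,c,(y_n)$ from Lemma 4.1 and put $u_n^*=Dk(y_n-w_0)$. Passing to a subsequence, assume that $u_n^*\rightharpoonup u^*$, that $\varphi_{w_0}(y_n)\to b$, and that $|\varphi_{w_0}(y_n)-b|\le\eta/2$ for all $n$.

By (2.2), the weakly null sequence $q_n=u_n^*-u^*$ has no norm convergent subsequence. A weakly null sequence whose norms are bounded away from zero has a basic subsequence [3]. Keeping every other term of such a subsequence, we may assume that the closed span of $(q_n)$ has infinite codimension in $X^*$. By reflexivity, $Z=\bigcap_n\ker q_n$ is infinite dimensional.

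Let $0<R\le\eta/2$, and let $(v_n)$ be a sequence in $B(0,2R)$ having every point of this ball as a cluster point. Set $x_n=y_n+v_n$ and
$$c_n=b-\varphi_{w_0}(y_n)+k(x_n)-k(y_n)-t\langle u_n^*,v_n\rangle+R/n.$$
We take $R$ so small that $|c_n|\le\eta$ for all $n$. Let $h$ be the lower semicontinuous hull of the convex function
$$x\mapsto\inf\Big\{\sum_n\lambda_nc_n:\lambda\in\Lambda,\ x_\lambda=x\Big\}.$$
Then $h$ is proper and $h\ge-\eta$, so $g:=h-k$ belongs to $\mathcal G$.

Let $w=w_0+v$ with $\|v\|\le2R$. The continuity of $\varphi_w$ and (4.1) give
$$g_t(w)=\inf_\Lambda\Phi=\inf_n\Phi(e_n).$$
We claim that if $f(w,\cdot)$ has a minimizer $\bar x$, then the last infimum is attained. Indeed, there are $\lambda^i\in\Lambda$ with $x_{\lambda^i}\to\bar x$ and $\Phi(\lambda^i)\to g_t(w)$. Let $j_i$ be the index of a largest coordinate of $\lambda^i$. By (4.1), this coordinate tends to $1$ and $\Phi(e_{j_i})\to g_t(w)$. Hence $x_{j_i}\to\bar x$. Since the $x_n$ have mutual distances at least $\eta$, the sequence $(j_i)$ is eventually constant. This proves the claim.

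By the choice of $c_n$,
$$\Phi(e_n)=b-t\langle u^*,v\rangle+\frac Rn+t\big(\Delta(y_n-w_0,v_n-v)-\langle q_n,v\rangle\big). \tag{4.4}$$
Define the closed set
$$F=\{w_0+v:\ \|v\|\le2R,\ \langle q_n,v\rangle\le\Delta(y_n-w_0,v_n-v)\text{ for all }n\}.$$
For $w\in F$, every number (4.4) is strictly greater than $b-t\langle u^*,v\rangle$. These numbers tend to that value along a subsequence for which $v_n\to v$. Their infimum is therefore not attained. The claim and Lemma 2.3(b) give (a).

For (b), choose $r_0\in(0,R]$ with $r_0\sup_n\|q_n\|\le\gamma(R/8)$. Let $K\subset B(0,r_0)$ be nonempty and compact. The numbers $\beta_n=\max_K|q_n|$ tend to $0$ and do not exceed $\gamma(R/8)$. So there are $s_n\in(0,R/8]$ with $s_n\to0$ and $\gamma(s_n)\ge\beta_n$.

Let $z$ be given by Lemma 4.2 with $K_n=v_n-K$. For $v\in z+K$ we have $\|v\|\le2R$ and
$$\langle q_n,v\rangle\le\beta_n\le\gamma(\|v_n-v\|)\le\Delta(y_n-w_0,v_n-v).$$
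Thus $w_0+z+K\subset F$. Finally, every Borel probability measure on $X$ gives positive mass to a compact set of diameter at most $r_0$, hence to a translate of $F$. ∎

For attainment, the critical value is settled too.

**Corollary 4.4** *Let $t>1$. The infimum in (1.1) is attained for all $g\in\mathcal G$ and all $w\in X$ if and only if $t\ge\sigma$.*

**Proof** If $t\ge\sigma$, then $f(w,\cdot)$ is coercive and weakly sequentially lower semicontinuous. If $t<\sigma$, apply Theorem 4.3. ∎

## 5 Computation of the Thresholds

We first identify the kernels for which the range $t>1$ proposed in [10] is correct, either everywhere or almost everywhere.

**Theorem 5.1** *Let $k$ be a kernel.*

(a) *The functions $g_t$, for $g\in\mathcal G$ and $t>1$, are all of class $C^1$ if and only if $k$ is the square of an equivalent Hilbert norm.*

(b) *Each of them is differentiable outside a Haar null set if and only if $Dk$ is sequentially continuous for the weak topologies of $X$ and $X^*$.*

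**Proof** By Sections 3 and 4, the two properties of the functions $g_t$ are equivalent to $\kappa=1$ and to $\sigma=1$, respectively. We use the identity
$$-\varphi_{1,w}(x)=\varphi_{1,-w}(x-w). \tag{5.1}$$

(a) If $\kappa=1$, then (5.1) shows that every $\varphi_{1,w}$ is affine. Since $k(0)=0$ and $Dk(0)=0$, we get
$$k(x+y)=k(x)+k(y)+\langle Dk(y),x\rangle.$$
Thus $\langle Dk(y),x\rangle$ is symmetric, hence bilinear, and $k$ is a continuous coercive quadratic form. Conversely, for such a form every $\varphi_{1,w}$ is affine.

(b) If $\sigma=1$, then (5.1) shows that every $\varphi_{1,w}$ is weakly sequentially continuous. By (k3), $\lambda^{-1}\varphi_{1,-\lambda e}$ converges to $\langle Dk(\cdot),e\rangle$ uniformly on bounded sets as $\lambda\to0$. So $Dk$ is weakly sequentially continuous. The converse follows by dominated convergence from
$$\varphi_{1,w}(x)=-\int_0^1\langle Dk(x-\lambda w),w\rangle\,d\lambda.\qquad\blacksquare$$

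For powers of the classical norms, $\sigma$ takes only its extreme values.

**Corollary 5.2** *Let $1<p,s<\infty$ and $k=\|\cdot\|^s$.*

(a) *On $\ell_p$ with $s=p$, one has $\sigma=1$. If moreover $p\ne2$, then $\kappa=\infty$.*

(b) *On $\ell_p$ with $s\ne p$, and on $L_p[0,1]$ with $p\ne2$ and any $s$, one has $\sigma=\infty$.*

**Proof** (a) The map $Dk(x)=(p|x_i|^{p-1}\operatorname{sgn}x_i)_i$ is bounded on bounded sets and preserves coordinatewise convergence. Hence it is weakly sequentially continuous. For $p\ne2$ and any $t$, the function $t|x-1|^p-|x|^p$ is not convex on $\mathbb R$, as its second derivative near $0$ or near $1$ shows.

(b) Suppose that $\sigma<\infty$ and that $X$ contains an isometric copy of $\ell_q$, $1<q<\infty$, with unit vector basis $(e_n)$. Apply the weak lower semicontinuity of $\varphi_{\sigma,e_1}$ to $e_1+re_n\rightharpoonup e_1$, and that of $\varphi_{\sigma,-e_1}$ to $re_n\rightharpoonup0$. We obtain
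$$\sigma^{-1}r^s\le(1+r^q)^{s/q}-1\le\sigma r^s\qquad(r>0).$$
Letting $r\to0$ gives $q=s$. It remains to recall that $L_p[0,1]$ contains isometric copies of both $\ell_p$ and $\ell_2$, the latter spanned by independent Gaussian variables. ∎

**Example 5.3** Every pair $1\le\alpha\le\beta<\infty$ occurs as $(\sigma,\kappa)$. Put $\pi_\alpha(u)=u^2$ for $u\le0$ and $\pi_\alpha(u)=\alpha u^2$ for $u\ge0$. On $L_2[0,1]\times\mathbb R$, consider the kernel
$$k(x,u)=\int_0^1\pi_\alpha(x)+\pi_\beta(u).$$
Comparison of second derivatives gives $\kappa=\beta$. For $t\ge\alpha$, the integral part of $\varphi_{t,w}$ is convex and the scalar part is weakly continuous. For $t<\alpha$, take $w=(2,0)$ and the Rademacher functions $\rho_n$. Then
$$\varphi_{t,w}(1+\rho_n/2,0)-\varphi_{t,w}(1,0)=(t-\alpha)/4<0.$$
Hence $\sigma=\alpha$.

## 6 Application to Regularization in $L_p$

The function of Theorem 4.3 depends on $t$, takes the value $+\infty$, and is only shown to have a non-negligible exceptional set. We now remove all three limitations in $L_p=L_p[0,1]$, $2<p<\infty$.

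Lebesgue measure is denoted by $|\cdot|$. Let $I_1,\dots,I_4$ be the four quarters of $[0,1]$, let $Q=[-1,1]^4$, and put $e_\tau=\sum_i\tau_i1_{I_i}$ for $\tau\in\mathbb R^4$. We write $G''(x;y)$ for the second derivative of $\lambda\mapsto G(x+\lambda y)$ at $0$.

The building block is a function with many shallow wells. Their depth has order $r^2$, while the cost of reaching one has order $r^p$. For most points there is no nearest well.

**Proposition 6.1** *For each $\varepsilon\in(0,1)$ there are a differentiable function $G:L_p\to[-\varepsilon,0]$, of class $C^2$ on lines, and a Borel set $W\subset L_p$ with the following properties.*

(a) *For all $x,y\in L_p$,*
$$\|DG(x)\|\le\varepsilon,\qquad |G''(x;y)|\le\varepsilon\int_0^1\min(1,|x|)^{p-2}y^2.$$

(b) *If $\|v\|_p\le1$, then $|\{\tau\in Q:v+e_\tau\notin W\}|\le\varepsilon$.*

(c) *For every $w\in W$ and $x\in L_p$ there is $x'\in L_p$ such that $G(x')\le G(x)$ and*
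$$\|x'-w\|_p^p-\|x-w\|_p^p<\varepsilon\,(G(x)-G(x')).$$

**Proof** *Step 1: construction.* Choose $\delta\in(0,1)$ and $M>3$ with
$$256\big(3\delta+(M-1)^{-p}\big)\le\varepsilon/2, \tag{6.1}$$
and put $U=\{u\in\mathbb R:3\delta\le|u|\le M\}$. Fix a smooth odd function $\chi$ such that $\chi'$ has compact support, $0\le\chi'\le1$, $\chi'=0$ on $[-\delta,\delta]$, and $\chi'(u)=1$ for $2\delta\le|u|\le M+1$. Then
$$\chi(u+\lambda)=\chi(u)+\lambda\qquad(u\in U,\ |\lambda|\le\delta). \tag{6.2}$$

Put $\mu=15/16$. Enumerate all pairs $(A_n,\xi_n)$ in which $A_n$ is a finite union of dyadic intervals with $|A_n|=\mu$, and $\xi_n$ is a dyadic step function with rational values and $|\xi_n|\le\sup|\chi|$. Choose Rademacher functions $\rho_n$ inductively, of orders so high that $\rho_n$ is independent of the finite algebra generated by $A_i,\xi_i$ $(i\le n)$ and $\rho_i$ $(i<n)$. Write
$$(u,u')_n=\mu^{-1}\int_{A_n}uu',\qquad \|u\|_{(n)}=(u,u)_n^{1/2}.$$
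The functions $\mu^{-1/2}\rho_n1_{A_n}$ are orthonormal in $L_2$, and $(\xi_n,\rho_n)_n=0$.

For a number $r\in(0,\delta)$, to be chosen last, set
$$d_n(x)=\|\chi(x)-\xi_n-r\rho_n\|_{(n)}.$$
If $i<n$, independence gives
$$\int_{A_i\cap A_n}(\xi_n+r\rho_n-\xi_i-r\rho_i)^2\ge r^2|A_i\cap A_n|\ge\tfrac78r^2.$$
By the triangle inequality,
$$d_i(x)+d_n(x)\ge r\sqrt{14/15}>\tfrac9{10}r\qquad(x\in L_p). \tag{6.3}$$

Fix a smooth nondecreasing function $\theta$, equal to $-1$ on $(-\infty,1/16]$ and to $0$ on $[1/9,\infty)$. For $\nu>0$ define
$$G(x)=\nu r^2\sum_n\theta\big(d_n(x)^2/r^2\big).$$
The $d_n$ have a common Lipschitz constant. By (6.3), every point therefore has a neighborhood on which at most one term of the sum is nonzero.

Call $w\in L_p$ *regular* if $|\{w\notin U\}|<1/16$. Let $W$ be the Borel set of regular $w$ such that $d_n(w)>r$ for all $n$.

*Step 2: proof of* (a). For $|a|\le\sup|\chi|+1$, the functions $u\mapsto(\chi(u)-a)^2$ have uniformly bounded continuous second derivatives, which vanish on $[-\delta,\delta]$. Hence $J_n=d_n^2/r^2$ is differentiable on $L_p$ and of class $C^2$ on lines. Where $d_n(x)\le r$, differentiation under the integral and the Cauchy–Schwarz inequality give
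$$\langle DJ_n(x),y\rangle^2+|J_n''(x;y)|\le Cr^{-2}\int_{\{|x|\ge\delta\}}y^2,$$
with $C$ independent of $n$ and $r$. It follows that
$$|G|\le\nu r^2,\qquad\|DG\|\le C'\nu r,\qquad|G''(x;y)|\le C'\nu\int_{\{|x|\ge\delta\}}y^2,$$
where $C'\ge1$ depends only on $\chi$ and $\theta$. We fix $\nu=\varepsilon\delta^{p-2}/C'$. Then $-\varepsilon\le G\le0$ and (a) holds for every $r\in(0,\delta)$.

Now choose $r$ so small that
$$r^{p-2}<\varepsilon\nu,\qquad384\,r<\delta^2,\qquad27\cdot8^4r^2\le\varepsilon/2. \tag{6.4}$$

*Step 3: proof of* (b). Put $w_\tau=v+e_\tau$. By Fubini's theorem and Chebyshev's inequality,
$$\int_Q|\{w_\tau\notin U\}|\,d\tau\le16\big(3\delta+(M-1)^{-p}\big).$$
By (6.1), the set of $\tau\in Q$ for which $w_\tau$ is not regular has measure at most $\varepsilon/2$.

Let $T_n$ be the set of $\tau\in Q$ for which $w_\tau$ is regular and $d_n(w_\tau)\le r$. Expanding the square, we find for $\tau\in T_n$ that
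$$\|\chi(w_\tau)-\xi_n\|_{(n)}^2\le2r\beta_n,\qquad\text{where }\ \beta_n:=\max_{\tau'\in Q}|(\chi(w_{\tau'}),\rho_n)_n|. \tag{6.5}$$
Now
$$\beta_n\le|(\chi(v),\rho_n)_n|+\sum_{i=1}^4\int_{-1}^1|(\chi'(v+\lambda)1_{I_i},\rho_n)_n|\,d\lambda.$$
We have $\|\chi(v)\|_2\le1$ and $\|\chi'(v+\lambda)1_{I_i}\|_2\le1/2$. The inequalities of Minkowski and Bessel therefore yield
$$\sum_n\beta_n^2\le25/\mu<27. \tag{6.6}$$

Let $\tau,\tau'\in T_n$. The set $I_i\cap A_n\cap\{w_\tau\in U\}$ has measure at least $1/8$. On it, (6.2) and the monotonicity of $\chi$ give
$$|\chi(w_\tau)-\chi(w_{\tau'})|\ge\min(\delta,|\tau_i-\tau'_i|).$$
By (6.5), $\|\chi(w_\tau)-\chi(w_{\tau'})\|_{(n)}^2\le8r\beta_n$. Hence
$$\min(\delta,|\tau_i-\tau'_i|)^2\le64r\beta_n<\delta^2,$$
where we used $\beta_n<6$ and (6.4). Thus $T_n$ lies in a cube of side $8\sqrt{r\beta_n}$. By (6.6) and (6.4),
$$\sum_n|T_n|\le8^4r^2\sum_n\beta_n^2\le\varepsilon/2.$$
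This proves (b).

*Step 4: proof of* (c). Let $w\in W$. We first show that, for $0<\zeta'<\zeta<r$, there are $x'\in L_p$ and an index $m$ with
$$d_m(x')<\zeta,\qquad\|x'-w\|_p^p=\mu(r-\zeta')^p. \tag{6.7}$$
Choose a measurable set $A\subset\{w\in U\}$ with $|A|=\mu$, and put $x'=w+(r-\zeta')\rho_m1_A$. The equality in (6.7) is clear. By (6.2),
$$\chi(x')-\xi_m-r\rho_m=(\chi(w)-\xi_m)-\zeta'\rho_m-(r-\zeta')\rho_m1_{[0,1]\setminus A}.$$
Consequently
$$d_m(x')\le\zeta'+\mu^{-1/2}\big(\|\chi(w)-\xi_m\|_2+r|A_m\setminus A|^{1/2}\big).$$
The last term can be made arbitrarily small by the choice of $m$. This proves (6.7).

Let $x\in L_p$. If $G(x)=0$, use (6.7) with $\zeta=r/4$. Then $G(x')=-\nu r^2$ and $\|x'-w\|_p^p\le r^p<\varepsilon\nu r^2$, as required.

If $G(x)<0$, then $d_n(x)<r/3$ for exactly one $n$. Put $\zeta=\max(d_n(x),r/4)$, so that $G(x)=\nu r^2\theta(\zeta^2/r^2)$. Since $\chi$ is $1$-Lipschitzian and $d_n(w)>r$, Jensen's inequality gives
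$$\mu^{-1/p}\|x-w\|_p\ge\|x-w\|_{(n)}\ge d_n(w)-d_n(x)>r-\zeta.$$
For $\zeta'$ close enough to $\zeta$, the point $x'$ in (6.7) satisfies $G(x')\le G(x)$ and $\|x'-w\|_p<\|x-w\|_p$. This proves (c). ∎

We now place such functions on disjoint parts of the interval.

**Theorem 6.2** *Let $2<p<\infty$. There are a function $g:L_p\to\mathbb R$, a Borel set $N\subset L_p$ and a four-dimensional subspace $E$ such that:*

(a) *$g$ and $Dg$ are Lipschitzian, and $g+\|\cdot\|^p$ is convex and bounded below;*

(b) *$N$ meets every translate of $E$ in a set of four-dimensional measure zero, so that $N$ is Haar null;*

(c) *for every $w\notin N$, every $t>0$ and every kernel $k=\|\cdot\|^s$ with $s>1$, the infimum in (1.1) is not attained and $g_t$ is not differentiable at $w$.*

**Proof** Identify $L_p$ isometrically with the space of sequences $x=(x_j)_{j\ge0}$ in $L_p$ for which $\|x\|^p=\sum_j\|x_j\|_p^p$ is finite. For $j\ge1$, let $G_j,W_j$ be given by Proposition 6.1 with $\varepsilon_j=32^{-j}$. Define
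$$g(x)=\int_0^1x_0+\sum_{j\ge1}G_j(x_j),$$
$$E=\{(0,2^{-1}e_\tau,2^{-2}e_\tau,\dots):\tau\in\mathbb R^4\},$$
$$N=\{w:\ w_j\in W_j\text{ for only finitely many }j\}.$$

(a) Let $R_j(x,y)=G_j(x+y)-G_j(x)-\langle DG_j(x),y\rangle$. By Proposition 6.1(a), $|R_j(x,y)|\le\varepsilon_j\|y\|_p^2/2$. The identity
$$\langle DG_j(x+y)-DG_j(x),z\rangle=R_j(x,y+z)-R_j(x,y)-R_j(x+y,z),$$
used with $\|z\|_p=\|y\|_p$, shows that $DG_j$ has Lipschitz constant at most $3\varepsilon_j$. Since also $\|DG_j\|\le\varepsilon_j$, both $g$ and $Dg$ are Lipschitzian. In particular, $g+a\|\cdot\|^s$ is bounded below for all $a>0$ and $s>1$.

The second derivative of $\|\cdot\|_p^p$ at $x$ in the direction $y$ is $p(p-1)\int|x|^{p-2}y^2$, which dominates $|G_j''(x;y)|$. Thus each $G_j+\|\cdot\|_p^p$ is convex, and so is $g+\|\cdot\|^p$.

(b) Fix $v$. For large $j$ we have $\|v_j\|_p\le1$, and then
$$|\{\tau\in2^jQ:\ v_j+2^{-j}e_\tau\notin W_j\}|\le16^j\varepsilon_j=2^{-j}.$$
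The Borel–Cantelli lemma gives the assertion.

(c) Let $w\notin N$, and suppose that $x$ minimizes $f(w,\cdot)$. Since $Dg$ never vanishes and $Dk(0)=0$, we have $x\ne w$. Put $a=\|x-w\|^p>0$, and let $L$ be a Lipschitz constant of $u\mapsto tu^{s/p}$ on $[a,a+1]$.

Choose $j$ with $w_j\in W_j$ and $L\varepsilon_j<1$. Replace $x_j$ by the point $x'_j$ of Proposition 6.1(c), leaving the other coordinates unchanged, and call the result $x'$. With $\Gamma=G_j(x_j)-G_j(x'_j)\in[0,1]$ and $a'=\|x'-w\|^p$, we have
$$a'-a<\varepsilon_j\Gamma,\qquad f(w,x')-f(w,x)=-\Gamma+t\big((a')^{s/p}-a^{s/p}\big).$$
If $a'<a$, the last expression is negative. If $a'\ge a$, then $\Gamma>0$ and the expression is at most $(L\varepsilon_j-1)\Gamma<0$. Both cases contradict the minimality of $x$. Lemma 2.3(b) completes the proof. ∎

**Remarks**

(1) By the bounds preceding (2.3), the functions $g_t$ of Theorem 6.2 satisfy the hypotheses of [10, Theorem 5.5]. Each is therefore strictly differentiable on a generic set, and this set is Haar null. Thus the category conclusion of that theorem has no counterpart for Haar null sets, even for data as smooth as those in (a).

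(2) For the usual Moreau envelopes, the restriction $p>2$ is necessary. If $1<p\le2$, the function $\|\cdot\|_p^2$ is strongly convex [1]. If $Dg$ is Lipschitzian, then $g+t\|\cdot-w\|_p^2$ is strongly convex for all $w$ once $t$ is large. By Lemma 2.3(a), $g_t$ is of class $C^1$ for large $t$.

(3) The space $L_p$ cannot be replaced by $\ell_p$ in Theorem 6.2. There, by Theorem 3.1 and Corollary 5.2, condition (a) forces $g_t$ to be strictly differentiable outside countably many Lipschitz hypersurfaces when $s=p$ and $t>1$.
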